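\documentclass[12pt]{amsart}
\usepackage{mathtools,amssymb,dsfont}
\usepackage[hmargin=0.8in,height=8.6in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assump}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Dividend caps and the lifetime of the firm]{Caps on the dividend rate and the lifetime of an optimally managed firm in a diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a surplus-dependent cap $F$ on the dividend rate postpones ruin once shareholders have adapted their strategy to it. The surplus is a nondegenerate diffusion with smooth drift $\mu$ and smooth Lipschitz volatility $\sigma$, where $\mu(0)>0$ and $\sup\mu'$ is smaller than the discount rate $q$. Caps are smooth and nondecreasing. When capital injections are too expensive to be used, the answer is governed by the function $n=\sigma^2(q-\mu')/2$. We prove that the expected ruin time exceeds that of the uncapped firm whenever $F/n$ is nondecreasing, and that $n$ cannot be replaced here by $n^\gamma$ for any $\gamma\in(0,1)$. Our main result is that all caps lengthen the expected lifetime, for every ruin level and every shift of the drift leaving it positive at that level, if and only if $n$ is nonincreasing. Concavity of the drift works against this condition: any given cap shortens the expected lifetime by an arbitrarily large factor in some model with concave drift and constant volatility.

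\medskip
\noindent AMS 2020 Subject Classifications: 93E20, 60J60, 91G05.
\end{abstract}

\maketitle

\section{Introduction}

We investigate how a bound on the dividend rate changes the lifetime of a firm whose surplus is a one-dimensional diffusion. The setting is that of Gu\'erin, Mata, Renaud and Roch \cite{GMRR26}. The dividend rate may not exceed a nondecreasing function $F$ of the surplus, which we call a \emph{cap}, and capital may be injected at a proportional cost. For a concave drift and a concave cap, these authors show that it is optimal to pay at the maximal rate above a threshold, and to rescue the firm either always or never. We ask whether the firm managed in this way lives longer than it would without the cap.

Two effects compete. Without a cap, the surplus is reflected at an optimal barrier, while a cap allows it to rise further and so builds reserves. But shareholders who cannot withdraw quickly start to withdraw earlier, so the optimal threshold lies below the optimal barrier. This is a form of the offsetting response to safety regulation described by Peltzman \cite{Pel75}. As the two controlled drifts are not ordered, pathwise comparison does not decide the matter. For large caps, the two effects even cancel at first order.

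The uncapped problem for diffusions goes back to Shreve, Lehoczky and Gaver \cite{SLG84}, and optional injections were treated in \cite{LZ08,ZY16}. Constant caps were studied in the Brownian model in \cite{JS95,AT97,GS06}, where explicit formulas are available. Level-dependent caps were considered in \cite{RS21,LR24,RRS} for Brownian motion and in \cite{GMRR24,GMRR26} for general diffusions. For Brownian motion with linear or affine caps, \cite{RS21,MFRS} examine numerically how the value and the threshold depend on the cap.

Closer in purpose are the works on a different restriction, which forbids dividends below a given level \cite{Pau03}. Lindensj\"o and Lindskog \cite{LL20} show that such a rule can make shareholders give up rescuing the firm, and Avanzi, Wong and Zhu \cite{AWZ26} study the trade-off between value and expected survival time under rules of this kind. Such a rule leaves no room for paying earlier, which is the source of the difficulty here. We know of no earlier comparison of the lifetimes with and without a cap in a general diffusion model.

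Let $\mu$ be the drift, $\sigma$ the volatility and $q$ the discount rate. We find that the comparison depends on the function
\[
n=\tfrac12\sigma^2(q-\mu'),
\]
which is constant, and hence invisible, in the Brownian model. Under Assumption~\ref{ass} below, and when injections are too expensive to be used, our results are as follows.
\begin{itemize}
\item If $F/n$ is nondecreasing, then the cap increases the expected lifetime from every positive initial surplus (Theorem~\ref{thm:safe}). This fails with $F/n^\gamma$ in place of $F/n$, for each $\gamma\in(0,1)$ (Proposition~\ref{prop:examples}).
\item If $\mu/F$ is bounded above at infinity, then the cap $\Lambda F$ changes the expected lifetime, from an initial surplus below the barrier, by $O(\Lambda^{-2})$ as $\Lambda\to\infty$. The coefficient of $\Lambda^{-2}$ has the sign of $(F^2/n)'$ at the barrier (Theorem~\ref{thm:large}).
\item All caps increase the expected lifetime, in all translates of the model, if and only if $n$ is nonincreasing (Theorem~\ref{thm:main}).
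\end{itemize}
In particular, among models with concave drift and nondecreasing volatility, only those with affine drift and constant volatility have the last property.

Our method is to write both the curvature of the value function and the marginal lifetime as solutions of Riccati equations. Optimality of the threshold gives information on the first equation. After a suitable rescaling, a monotonicity lemma transfers this information to the second. The lemma also yields a critical discount rate at which the comparison of discounted lifetimes is reversed for small initial surplus.

\subsection{Model and problem formulation}

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. The following is in force throughout.

\begin{assump}\label{ass}
The discount rate $q$ is positive, and:
\begin{enumerate}
\item $\mu\in\cC^2[0,\infty)$ satisfies $\mu(0)>0$ and $\delta:=\inf(q-\mu')>0$;
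\item $\sigma\in\cC^1[0,\infty)$ is Lipschitz and bounded below by a positive constant.
\end{enumerate}
\end{assump}

We set $a=\sigma^2/2$, so that $n=a(q-\mu')$. A \emph{cap} is a nondecreasing function $F\in\cC^1[0,\infty)$ that is positive on $(0,\infty)$. Neither $\mu$ nor $F$ has to be concave.

A strategy consists of cumulative dividends $L$ and cumulative injections $K$. Both are adapted, nondecreasing and c\`adl\`ag, they vanish at $0-$, and $\E_x\int_{[0,\infty)} e^{-qt}\diff K_t<\infty$. The surplus follows
\[
\diff X_t=\mu(X_t)\diff t+\sigma(X_t)\diff W_t-\diff L_t+\diff K_t,\qquad X_{0-}=x,
\]
and a lump-sum dividend may not make it negative. Given a unit cost of capital $\beta>1$, shareholders maximize
\[
\E_x\Big[\int_{[0,\zeta)}e^{-qt}(\diff L_t-\beta\,\diff K_t)\Big],\qquad \zeta=\inf\{t\ge0\colon X_t<0\}.
\]
We write $V_*$ for the supremum over all strategies, and $V_F$ for the supremum over those in which $L$ is absolutely continuous with rate at most $F(X_t)$.

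Optimal strategies are given in Propositions~\ref{prop:free} and~\ref{prop:capped}. Let $\tau_*$ and $\tau_F$ be the times at which the corresponding surplus processes first hit zero. There is a constant $\beta_*$ such that neither strategy injects capital when $\beta\ge\beta_*$. In that case $\tau_*$ and $\tau_F$ are the ruin times, and they do not depend on $\beta$. For $p\ge0$, we compare the discounted lifetimes
\[
U_F^p(x)=\E_x\int_0^{\tau_F}e^{-pt}\diff t\qquad\text{and}\qquad U_*^p(x)=\E_x\int_0^{\tau_*}e^{-pt}\diff t ,
\]
a measure of safety used for instance in \cite{TA07}. One may think of $p$ as the discount rate of a regulator. The case $p=0$ gives the expected lifetimes.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} describes the optimal strategies and derives the Riccati equations. Section~\ref{sec:rate} constructs the critical rate and bounds it. Section~\ref{sec:main} treats large caps, gives two counterexamples and proves the characterization. The more computational proofs are in the appendices.

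\section{Analytical properties of the optimal strategies}\label{sec:prelim}

\subsection{The problem without a cap}

Let $m_0(x)=\exp\int_0^x\mu/a$. For $\lambda\ge0$, let $\psi_\lambda$ solve $a\psi''+\mu\psi'=q\psi$ with $\psi(0)=\lambda$ and $\psi'(0)=1$. Since $(m_0\psi_\lambda')'=qm_0\psi_\lambda/a$, we have $\psi_\lambda'>0$. The function
\[
H_\lambda:=-a\psi_\lambda''/\psi_\lambda'=\mu-q\psi_\lambda/\psi_\lambda'
\]
satisfies
\begin{equation}\label{eq:H}
aH_\lambda'=-n+H_\lambda^2-\mu H_\lambda,\qquad H_\lambda(0)=\mu(0)-q\lambda .
\end{equation}
As $H_\lambda\le\mu$, we get $H_\lambda'\le-\delta$ wherever $H_\lambda\ge0$. So, for $\lambda\le\mu(0)/q$, the function $H_\lambda$ has a single zero $d_\lambda$, is positive before it and negative after it, and
\begin{equation}\label{eq:dbound}
d_\lambda\le\mu(0)/\delta .
\end{equation}
Solutions of \eqref{eq:H} do not cross, so $H_\lambda$ and $d_\lambda$ decrease strictly with $\lambda$. Hence $\psi_\lambda'(x)=\exp(-\int_0^xH_\lambda/a)$ increases strictly with $\lambda$ for $x>0$. Likewise, $\min\psi_\lambda'=\psi_\lambda'(d_\lambda)$ increases continuously and strictly to $1$ as $\lambda\uparrow\mu(0)/q$.

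Put $\beta_*=1/\psi_0'(d_0)>1$. Let $\lambda_*=0$ if $\beta\ge\beta_*$, and otherwise define $\lambda_*>0$ by $\min\psi_{\lambda_*}'=1/\beta$. Finally, put $b_*=d_{\lambda_*}$. The next result is classical; see \cite{SLG84,LZ08,ZY16}.

\begin{proposition}\label{prop:free}
Without a cap, it is optimal to pay out all surplus above $b_*$, to reflect the surplus at zero if $\beta<\beta_*$, and never to inject otherwise.
\end{proposition}

\subsection{The problem with a cap}

For concave $\mu$ and $F$, the form of the solution below is due to \cite{GMRR24,GMRR26}. Since we also use nonconcave data, Appendix~\ref{app:opt} contains a short proof of both propositions.

\begin{proposition}\label{prop:capped}
Let $F$ be a cap. Then $V_F\in\cC^2[0,\infty)$, $0<V_F'\le\min(\beta,\beta_*)$, and
\begin{equation}\label{eq:HJB}
aV_F''+\mu V_F'-qV_F+F\,(1-V_F')_+=0 .
\end{equation}
Moreover, $\{V_F'>1\}=[0,b_F)$ for some $b_F\in[0,b_*)$, and $V_F=V_F'(0)\psi_{\lambda_F}$ on $[0,b_F]$ for some $\lambda_F\in[0,\lambda_*]$. There is a constant $\beta_F<\beta_*$, independent of $\beta$, for which the following strategy is optimal: pay at rate $F(X_t)\mathds{1}_{\{X_t\ge b_F\}}$, reflect the surplus at zero if $\beta<\beta_F$, and never inject otherwise.
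\end{proposition}

When the cap is fixed, we abbreviate
\[
b=b_F,\qquad \ell=F\mathds{1}_{[b,\infty)},\qquad H=H_{\lambda_F},\qquad w=V_F',\qquad \Theta=-aw'/w .
\]

\begin{lemma}\label{lem:Theta}
On $[b,\infty)$, we have
\begin{gather}
a\Theta'=-n+\Theta^2-(\mu-F)\Theta+aF'\,\frac{1-w}{w},\label{eq:Theta}\\
\Theta-F\,\frac{1-w}{w}\le H.\label{eq:key}
\end{gather}
Also, $\Theta(b)\ge H(b)$, with equality if $b>0$. If $F$ is constant, then $\Theta\ge0$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:HJB} on $[b,\infty)$ gives
\begin{equation}\label{eq:w}
(aw')'+(\mu-F)w'-(q-\mu')w+F'(1-w)=0,
\end{equation}
which is \eqref{eq:Theta}. By \eqref{eq:HJB}, the left side of \eqref{eq:key} equals $\mu-qV_F/w$. With $\psi=\psi_{\lambda_F}$, the function $m_0(w\psi-V_F\psi')$ vanishes on $[0,b]$ and has derivative $-m_0\psi F(1-w)_+/a\le0$. Thus $V_F/w\ge\psi/\psi'$, with equality at $b$. This proves \eqref{eq:key} and the statement on $\Theta(b)$.

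Let $F$ be constant. On $[0,b)$ we have $\Theta=H>0$. On $[b,\infty)$, \eqref{eq:Theta} gives $\Theta'<0$ at every zero of $\Theta$. If $\Theta$ were negative somewhere, it would therefore stay negative, and $V_F$ would be unbounded. This contradicts $V_F\le F/q$.
\end{proof}

\subsection{The marginal lifetime}

Let $m(x)=\exp\int_0^x(\mu-\ell)/a$. For $p>0$, let $\varphi(x)=\E_x[e^{-p\tau_F}]$. Define
\[
T_F^p=-\frac{\varphi'}{p\varphi}\quad(p>0),\qquad T_F^0(x)=\frac1{m(x)}\int_x^\infty\frac{m}{a}\in(0,\infty].
\]

\begin{lemma}\label{lem:T}
For $p>0$,
\begin{equation}\label{eq:Tint}
T_F^p(x)=\frac1{m(x)}\int_x^\infty\frac{m(y)}{a(y)}\,\frac{\varphi(y)}{\varphi(x)}\,\diff y .
\end{equation}
The map $p\mapsto T_F^p(x)$ is continuous and nonincreasing from $[0,\infty)$ to $(0,\infty]$. Furthermore,
\begin{equation}\label{eq:U}
1-pU_F^p(x)=\exp\Big(-p\int_0^xT_F^p\Big)\quad(p>0),\qquad \E_x[\tau_F]=\int_0^xT_F^0 ,
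\end{equation}
and $T=T_F^p$, when finite, solves
\begin{equation}\label{eq:T}
aT'=-1+paT^2-(\mu-\ell)T .
\end{equation}
\end{lemma}

\begin{proof}
The function $\varphi$ is positive, nonincreasing and $\cC^1$, and $(m\varphi')'=pm\varphi/a$; see \cite[Chapter II]{BS02}. The controlled process does not explode (Appendix~\ref{app:opt}), so Feller's test gives
\begin{equation}\label{eq:Feller}
\int_0^\infty\frac{m(y)}{a(y)}\int_y^\infty\frac{\diff z}{m(z)}\,\diff y=\infty .
\end{equation}
The function $m\varphi'$ increases to a limit $-l\le0$, so $\int_0^\infty m\varphi/a<\infty$. If $l>0$, then $\varphi(y)\ge l\int_y^\infty 1/m$, contradicting \eqref{eq:Feller}. Hence $l=0$, which gives \eqref{eq:Tint}.

The ratio $\varphi(y)/\varphi(x)$ is the Laplace transform of the passage time from $y$ down to $x$, so it is continuous and nonincreasing in $p$. As $p\downarrow0$, it tends to $1$ if $\int^\infty1/m=\infty$, and to $\int_y^\infty m^{-1}/\int_x^\infty m^{-1}$ otherwise. In the second case, both $\lim_{p\downarrow0}T_F^p$ and $T_F^0$ are infinite by \eqref{eq:Feller}. This proves the claim on the dependence on $p$. Equation \eqref{eq:T} and the first identity in \eqref{eq:U} follow from the definitions. The second identity follows by letting $p\downarrow0$.
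\end{proof}

For the barrier strategy at level $d$, the same definitions, with $m_0$ in place of $m$ and integrals stopped at $d$, give a function $T_{[d]}^p$. It solves \eqref{eq:T} with $\ell=0$ on $[0,d]$, is positive on $[0,d)$, and vanishes on $[d,\infty)$. It is nondecreasing in $d$ because solutions do not cross. We write $T_*^p=T_{[b_*]}^p$. The identities \eqref{eq:U} also hold for $U_*^p$ and $T_*^p$.

\section{A critical discount rate}\label{sec:rate}

\subsection{A comparison lemma for Riccati equations}

Fix a level $d>b$, continuous functions $c>0$ and $\eta\ge0$ on $[0,d]$, and a number $r>0$. Consider on $[0,d]$ the terminal value problems
\begin{align}
aR_0'&=-c+\eta R_0^2-\mu R_0, & R_0(d)&=0,\label{eq:R0}\\
aR_1'&=-c+\eta R_1^2-(\mu-\ell)R_1, & R_1(d)&=r.\label{eq:R1}
\end{align}
When $\eta\equiv0$, we also allow $r=\infty$, in which case $R_1\equiv\infty$.

\begin{lemma}\label{lem:Q}
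Both solutions exist on $[0,d]$. There is a function $Q(x)=Q(x;c,\eta,r)$ such that $R_1(x)-R_0(x)$ has the sign of $1-Q(x)$, and:
\begin{enumerate}
\item $Q$ is continuous and nonincreasing in $x$, and constant on $[0,b]$;
\item $Q$ is continuous and nondecreasing in $(c,\eta,1/r)$;
\item $Q(b)$ increases strictly if $\eta$ increases strictly everywhere, and, for fixed $c$, it tends to infinity as $\min\eta\to\infty$, uniformly in $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i=0,1$, let $(f_i,g_i)$ solve the linear system
\[
af_i'=-\eta g_i,\qquad ag_i'=-cf_i-(\mu-i\ell)g_i,
\]
with $(f_0,g_0)(d)=(1,0)$ and $(f_1,g_1)(d)=(1/r,1)$. Read from right to left, this system has nonnegative off-diagonal coefficients. All four functions are therefore nonnegative and nondecreasing in $(c,\eta,1/r)$. Also, $f_0\ge1$, $f_1\ge1/r$, and $g_0,g_1>0$ on $[0,d)$. One checks that $R_i=g_i/f_i$ and that
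\[
\big(m_0(g_1f_0-g_0f_1)\big)'=m_0\ell f_0g_1/a .
\]
Consequently, $m_0(g_1f_0-g_0f_1)=m_0(d)(1-Q)$, where
\[
Q(x):=\frac1{m_0(d)}\int_x^d\frac{m_0\,\ell\, f_0\,g_1}{a}.
\]
This gives the sign of $R_1-R_0$, as well as (1) and (2). Property (3) follows from $f_0(x)=1+\int_x^d\eta g_0/a$, since $g_0$ and $g_1$ are bounded below by their values for $\eta=0$ and $1/r=0$.
\end{proof}

\subsection{Existence of the critical rate}

\begin{theorem}\label{thm:rate}
For every $\beta>1$ and every cap $F$, there is a number $p_F\in[0,\infty)$ such that:
\begin{enumerate}
\item if $0\le p<p_F$, then $T_F^p>T_*^p$ on $[0,\infty)$ and $U_F^p>U_*^p$ on $(0,\infty)$;
\item if $p>p_F$, then $U_F^p<U_*^p$ on $(0,b_F+\eps]$ for some $\eps=\eps(p)>0$;
\item if $p=p_F>0$, then $U_F^p=U_*^p$ on $[0,b_F]$.
\end{enumerate}
Moreover, $T_F^p(b_F)\ge T_*^p(b_F)$ implies $p\le p_F$, and $T_F^p(b_F)\le T_*^p(b_F)$ implies $p\ge p_F$.
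\end{theorem}

\begin{proof}
Take $d=b_*$ and $Q_p(x)=Q(x;1,pa,T_F^p(b_*))$. By \eqref{eq:T} and Lemma~\ref{lem:Q}, the difference $T_F^p-T_*^p$ has the sign of $1-Q_p$ on $[0,b_*]$. It is positive on $[b_*,\infty)$. By Lemmas~\ref{lem:T} and~\ref{lem:Q}, the map $p\mapsto Q_p(b)$ is continuous, strictly increasing and unbounded. Set $p_F=\min\{p\ge0\colon Q_p(b)\ge1\}$. All claims now follow from Lemma~\ref{lem:Q}(1) and \eqref{eq:U}.
\end{proof}

Thus, for small initial surplus, a sufficiently impatient regulator is worse off under any given cap. If $p_F=0$, the same is true at every positive discount rate.

\subsection{Bounds on the critical rate}

The next theorem is the central estimate of the paper. We write $y_+$ and $y_-$ for the positive and negative parts of $y$.

\begin{theorem}\label{thm:safe}
Let $\beta>1$, and let $F$ be a cap such that $F/n$ is nondecreasing. Then
\[
p_F\ge p_0:=\delta\exp\Big(-\int_0^{d_0}(n'/n)_-\Big)>0 .
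\]
In particular, $\E_x[\tau_F]>\E_x[\tau_*]$ for all $x>0$.
\end{theorem}

\begin{proof}
Let $p=p_0$ and let $d=d_{\lambda_F}$ be the zero of $H$. Then $b<b_*\le d\le d_0$.

\underline{Step 1: rescaling.} Define $\xi\in\cC^1[0,\infty)$ by $\xi'/\xi=(n'/n)_+$ and $\xi(d)=n(d)$. Then $n(x)/\xi(x)=\exp\int_x^d(n'/n)_-$. This ratio is nonincreasing, equals $1$ at $d$, and is at most $\delta/p$. Set
\[
c=\frac n\xi+\frac{a\xi'}{\xi^2}\,H .
\]
Since $n\ge\delta a$ and $H$ changes sign at $d$, we have
\begin{equation}\label{eq:order}
\xi\ge pa\ \text{ on }[0,\infty),\qquad c\ge1\ \text{ on }[0,d],\qquad c\le1\ \text{ on }[d,\infty).
\end{equation}
By \eqref{eq:H}, the function $R_0=H/\xi$ solves \eqref{eq:R0} with this $c$ and with $\eta=\xi$.

Since both $F$ and $F/n$ are nondecreasing, we have $F'\ge F\xi'/\xi$. Together with \eqref{eq:key}, this gives, on $[b,\infty)$,
\[
F'\,\frac{1-w}{w}-\frac{\xi'}{\xi}\Theta\ge-\frac{\xi'}{\xi}\Big(\Theta-F\,\frac{1-w}{w}\Big)\ge-\frac{\xi'}{\xi}H .
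\]
Hence, by Lemma~\ref{lem:Theta}, the function $S=\Theta/\xi$ satisfies
\begin{equation}\label{eq:S}
aS'\ge-c+\xi S^2-(\mu-F)S\quad\text{on }[b,\infty),\qquad S(b)\ge R_0(b).
\end{equation}

\underline{Step 2: the region above $d$.} Let $\Phi(x)=\exp(-p\int_d^xS)$ for $x\ge d$. By \eqref{eq:order} and \eqref{eq:S},
\[
a\Phi''+(\mu-F)\Phi'-p\Phi=p\Phi\big(-aS'-1+paS^2-(\mu-F)S\big)\le0 .
\]
So $e^{-pt}\Phi(X_t)$, stopped when the optimal capped surplus $X$ hits $d$, is a nonnegative supermartingale. It follows that $\Phi(x)\ge\varphi(x)/\varphi(d)$ for $x\ge d$, with equality at $d$. Comparing right derivatives at $d$, we obtain
\[
S(d)\le T_F^p(d)=:r .
\]

\underline{Step 3: the region between $b$ and $d$.} Let $R_1$ solve \eqref{eq:R1} with data $(c,\xi,r)$. By \eqref{eq:S}, the difference $D=R_1-S$ satisfies $aD'\le(\xi(R_1+S)-\mu+F)D$ on $[b,d]$. Since $D(d)\ge0$, we get $D(b)\ge0$, and so $R_1(b)\ge S(b)\ge R_0(b)$. Lemma~\ref{lem:Q} and \eqref{eq:order} now give
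\[
Q(b;1,pa,r)\le Q(b;c,\xi,r)\le1 .
\]
For the data $(1,pa,r)$, the solutions of \eqref{eq:R0} and \eqref{eq:R1} are $T_{[d]}^p$ and $T_F^p$. Therefore $T_F^p(b)\ge T_{[d]}^p(b)\ge T_*^p(b)$, and Theorem~\ref{thm:rate} completes the proof.
\end{proof}

For constant caps, the argument can be reversed.

\begin{proposition}\label{prop:upper}
Assume that $\beta\ge\beta_*$ and that $n$ is nondecreasing. If $F$ is constant and $b_F>0$, then $p_F\le n(b_*)/\inf a$.
\end{proposition}

\begin{proof}
Here $\lambda_F=0$. Take $d=b_*$, $p=n(d)/\inf a$, $\xi\equiv n(d)$ and $c=n/\xi$, and define $S$, $\Phi$, $r$, $R_0$ and $R_1$ as above. The three inequalities in \eqref{eq:order} are reversed, and both relations in \eqref{eq:S} are equalities. Since $S\ge0$ by Lemma~\ref{lem:Theta}, the stopped process $e^{-pt}\Phi(X_t)$ is a bounded submartingale. Hence $\Phi\le\varphi/\varphi(d)$ and $S(d)\ge r$. As solutions do not cross, $R_1(b)\le S(b)=R_0(b)$. Thus $Q(b;1,pa,r)\ge Q(b;c,\xi,r)\ge1$, that is, $T_F^p(b)\le T_*^p(b)$.
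\end{proof}

\begin{corollary}\label{cor:OU}
Assume that $\beta\ge\beta_*$, that $\sigma$ and $F$ are constant, and that $b_F>0$. Let $0<x\le b_F$.
\begin{enumerate}
\item If $\mu$ is concave and $\mu'(b_*)>0$, then $\E_x[e^{-q\tau_F}]>\E_x[e^{-q\tau_*}]$.
\item If $\mu$ is affine, then $p_F=p_0=q-\mu'$, and $\E_x[e^{-p_0\tau_F}]=\E_x[e^{-p_0\tau_*}]$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases, Proposition~\ref{prop:upper} gives $p_F\le q-\mu'(b_*)$. In the second, Theorem~\ref{thm:safe} gives the reverse inequality. Now apply Theorem~\ref{thm:rate}.
\end{proof}

In particular, the bound in Theorem~\ref{thm:safe} is attained.

\begin{remark}
The meaning of these results depends on the cost of capital. If $\beta\ge\beta_*$, they compare ruin times. If $\beta<\beta_F$, both firms are always rescued. For $p>0$, It\^o's formula applied to $\varphi$ then gives
\[
\E_x\int_0^\infty e^{-pt}\diff K_t=\frac{1}{pT_F^p(0)}\exp\Big(-p\int_0^xT_F^p\Big),
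\]
and similarly without the cap. So the cap reduces the discounted injections for $0<p<p_F$. If $\beta_F\le\beta<\beta_*$, only the uncapped firm is rescued, and the cap creates a risk of ruin where there was none. This last effect is the analogue of the one found in \cite{LL20}, and it appears in the numerical results of \cite{MFRS}.
\end{remark}

\section{Effect of a cap on the expected lifetime}\label{sec:main}

In this section we take $\beta\ge\beta_*$, so that no capital is injected and $b_*=d_0$.

\subsection{Large caps}

\begin{theorem}\label{thm:large}
Let $F$ be a cap with $\sup_{x\ge1}\mu(x)/F(x)<\infty$, and set
\[
\Gamma=-\frac{(n/F^2)'(b_*)}{2(q-\mu'(b_*))} .
\]
Then $b_{\Lambda F}\to b_*$ as $\Lambda\to\infty$ and, for $0<x<b_*$,
\[
\lim_{\Lambda\to\infty}\Lambda^2\big(\E_x[\tau_{\Lambda F}]-\E_x[\tau_*]\big)=\Gamma\int_0^x\frac{m_0(b_*)}{m_0(y)}\,\diff y .
\]
If $\Gamma<0$, then $p_{\Lambda F}=0$ for all large $\Lambda$. If $\Gamma>0$, then $p_{\Lambda F}\to\infty$.
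\end{theorem}

The proof is in Appendix~\ref{app:large}. For example, take a constant volatility and a logistic drift $\mu(x)=\mu_0+\mu_1x-\mu_2x^2$, with $\mu_0,\mu_2>0$ and $\mu_1<q$. Then $n'>0$. For each $x\in(0,b_*)$, every sufficiently large constant cap therefore decreases $\E_x[\tau]$ and increases $\E_x[e^{-p\tau}]$ for all $p>0$ simultaneously.

\subsection{Two counterexamples}

Theorem~\ref{thm:large} might suggest that the harm done by a cap is always small, and that monotonicity of $F/\sqrt n$ would suffice in Theorem~\ref{thm:safe}. Both suggestions are false, as we prove in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:examples}
Consider the models $(q,\mu,\sigma)$ satisfying Assumption~\ref{ass} with $\sigma^2\equiv2$ and $\mu$ concave.
\begin{enumerate}
\item For every cap $F$, every $x>0$ and every $\eps>0$, there is such a model in which $\E_x[\tau_F]<\eps\,\E_x[\tau_*]$.
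\item For every $\gamma\in(0,1)$, there are such a model, a cap $F$ (not necessarily concave) and a point $x>0$ for which $F/n^\gamma$ is constant and $\E_x[\tau_F]<\E_x[\tau_*]$.
\end{enumerate}
\end{proposition}

\subsection{Models in which every cap lengthens the lifetime}

A \emph{translate} of the model has the same discount rate and the coefficients $\mu(z+\cdot)+\kappa$ and $\sigma(z+\cdot)$, where $z\ge0$ and $\kappa>-\mu(z)$. It describes the same firm with ruin declared at level $z$ and with its income changed by a constant. A translate satisfies Assumption~\ref{ass}, with $n(z+\cdot)$ in place of $n$. In each translate, we take $\beta$ at least equal to the corresponding $\beta_*$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following statements are equivalent.
\begin{enumerate}
\item The function $\sigma^2(q-\mu')$ is nonincreasing.
\item In every translate, $\E_x[\tau_F]>\E_x[\tau_*]$ for every cap $F$ and every $x>0$.
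\item In every translate, $\E_x[\tau_F]\ge\E_x[\tau_*]$ for every affine cap $F$ and every $x>0$.
\end{enumerate}
If $\mu$ is bounded above, then constant caps suffice in (3). If $\mu$ is concave and $\sigma$ is nondecreasing, then the three statements hold if and only if $\mu$ is affine and $\sigma$ is constant.
\end{theorem}

\begin{proof}
Under (1), the ratio $F/n(z+\cdot)$ is nondecreasing for every cap $F$ and every $z$. So (2) follows from Theorem~\ref{thm:safe}. Clearly, (2) implies (3).

Suppose that (1) fails. Then $n'>0$ on some interval $[z,z+h]$. Choose $\kappa$ with $0<\mu(z)+\kappa\le\delta h$ and pass to the corresponding translate. By \eqref{eq:dbound}, its barrier satisfies $0<b_*\le h$, so its function $n$ satisfies $n'(b_*)>0$. Let $F(x)=1+\eps x$, with $\eps>0$ so small that $(n/F^2)'(b_*)>0$. The ratio $\mu/F$ is bounded above because $\mu'<q$. If $\mu$ itself is bounded above, we may take $\eps=0$. By Theorem~\ref{thm:large}, the cap $\Lambda F$ violates (3) for large $\Lambda$.

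For the last claim, a product of two positive nondecreasing functions is nonincreasing exactly when both are constant.
\end{proof}

The same condition also orders the constant caps among themselves; see Appendix~\ref{app:constant} for the proof.

\begin{proposition}\label{prop:constant}
Assume that $n$ is nonincreasing. If $F_1<F_2$ are constant caps, then $\E_x[\tau_{F_1}]\ge\E_x[\tau_{F_2}]$ for all $x>0$.
\end{proposition}

\appendix

\section{Proof of Propositions~\ref{prop:free} and~\ref{prop:capped}}\label{app:opt}

\underline{Construction.} For $s\ge0$, let $v_s$ solve \eqref{eq:HJB} with $v_s(0)=(s-\beta)_+$ and $v_s'(0)=\min(s,\beta)$. These solutions are global and depend continuously on $s$. The sets
\[
I_-=\{s\colon v_s'(x)<0\text{ for some }x\},\qquad I_+=\{s\colon v_s'(x)>1\text{ and }v_s''(x)>0\text{ for some }x\}
\]
are open in $[0,\infty)$. Taking $x=0$ shows that $I_+$ contains all large $s$. Near zero, $v_0$ solves $av''+(\mu-F)v'-qv=-F$ with zero initial data. By variation of constants, $v_0<0$ just to the right of zero, so $0\in I_-$.

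The two sets are disjoint. Indeed, where $v_s'>1$ we have $(av_s'')'+\mu v_s''=(q-\mu')v_s'>0$, so the inequalities defining $I_+$ persist once they hold. Next, let $(x_1,x_2)$ be a maximal interval on which $v_s'<0$. At a zero of $v_s'$, we have $av_s''=qv_s-F$. The function $qv_s-F$ is nonpositive at $x_1$ and strictly decreasing on $(x_1,x_2)$. A finite $x_2$ would give $v_s''(x_2)<0$, which is impossible. So $v_s'<0$ persists as well.

By connectedness, some $s>0$ lies in neither set. Put $V=v_s$, $w=V'$ and $\lambda=V(0)/w(0)$. Then $w\ge0$, and $w'\le0$ wherever $w>1$. Hence $\{w>1\}=[0,b)$ for some $b$, and $w\le\max(1,w(0))$. If $b=0$, then $\lambda=0$. If $b>0$, then $V=w(0)\psi_\lambda$ is concave on $[0,b)$, so $\lambda\le\mu(0)/q$ and $b\le d_\lambda$. Equality would give $w(b)=1$, $w'(b)=0$ and, by \eqref{eq:w}, $w''(b+)>0$, contradicting $w\le1$ after $b$. Thus $b<d_\lambda$ in both cases. Since $F'(1-w)\ge0$ in \eqref{eq:w} and $w(b)>0$, the strong maximum principle gives $w>0$.

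If $b>0$, then $w(0)=1/\psi_\lambda'(b)<1/\min\psi_\lambda'\le\beta_*$. So $w(0)<\beta_*$ in all cases, and $w(0)=\beta$ forces $\lambda<\lambda_*$. If $w(0)<\beta$, then $\lambda=0$. It follows that either $\lambda=\lambda_*=0$ or $\lambda<\lambda_*$. In the first case $b<d_0=b_*$. In the second, $w(0)\psi_\lambda'(b_*)<\beta\psi_{\lambda_*}'(b_*)=1$, so again $b<b_*$.

For the problem without a cap, take instead $V=\psi_{\lambda_*}/\psi_{\lambda_*}'(b_*)$ on $[0,b_*]$, extended with slope $1$. This function is $\cC^2$ and satisfies $1\le V'\le\beta$. Moreover, $aV''+\mu V'-qV=-\int_{b_*}^x(q-\mu')\le0$ for $x\ge b_*$.

\underline{Verification.} In both problems, $V\ge0$, $V'\le\beta$ and $V(0)(\beta-V'(0))=0$. It\^o's formula and localization show that $V$ dominates the performance of every admissible strategy. Consider the proposed dividend rule, with reflection at zero exactly when $V(0)>0$. For this strategy, the inequalities in It\^o's formula are equalities, and it remains to remove the localization.

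Let $h_1(x)=1+x^2$ and $h_2(x)=x+e^{-x}+C$, and fix $q'\in((q-\delta)_+,q)$. Both functions are nondecreasing, with zero slope at the origin. Since $\mu(x)\le\mu(0)+(q-\delta)x$ and $\sigma$ is Lipschitz, we have $ah_1''+\mu h_1'\le Ch_1$ and $ah_2''+\mu h_2'\le q'h_2$ for $C$ large. The first bound shows that level $N$ is reached before a fixed time with probability $O(N^{-2})$. This excludes explosion and removes the localization in space. The second gives $\E_x[e^{-qt}V(X_t);t<\zeta]\to0$. In the reflected case, the expected discounted injections are finite, by It\^o's formula for a $\cC^2$ function supported near zero with slope $1$ at the origin. So $V$ is the value function and the strategy is optimal.

Finally, let $\widehat V$ be the capped value function for $\beta=\beta_*$, and put $\beta_F=\widehat V'(0)<\beta_*$. Then $\widehat V(0)=0$, and the verification shows that $V_F=\widehat V$ whenever $\beta\ge\beta_F$. Conversely, if $V_F(0)=0$ for some $\beta<\beta_*$, then $V_F$ also passes the verification for $\beta_*$, so $\beta_F=V_F'(0)\le\beta$. Hence $V_F(0)>0$ exactly when $\beta<\beta_F$. \qed

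\section{Proof of Theorem~\ref{thm:large}}\label{app:large}

For any cap, write $v=1-w$ and $\Delta=\mu-qV$, where $V$ is the value function. By \eqref{eq:HJB},
\begin{equation}\label{eq:v}
(mv)'=m\Delta/a\quad\text{and}\quad0\le v<1\quad\text{on }[b,\infty),\qquad \Delta'=-n/a+qv\quad\text{on }[0,\infty).
\end{equation}
We apply this to the cap $\Lambda F$. All constants below are independent of $\Lambda$.

\underline{Step 1: the threshold stays away from zero.} We have $\Delta(0)=\mu(0)$ and $0<w\le\beta_*$. So $\Delta$ is locally Lipschitz uniformly in $\Lambda$, and $\Delta\ge\mu(0)/2$ on a fixed interval $[0,2y_0]$. If $b\le y_0$, then \eqref{eq:v} gives $\frac{\mu(0)}2\int_{y_0}^{2y_0}m/a\le m(2y_0)$. This fails for large $\Lambda$, because $m(y)/m(2y_0)\to\infty$ for $y\in[y_0,2y_0)$. Hence, for large $\Lambda$, we have $y_0<b<b_*$, $v(b)=0$ and $\Delta(b)=H(b)$.

\underline{Step 2: an equation for $H(b)$.} Put $\eps=1/(\Lambda F(b))$, which is of order $1/\Lambda$. We regard functions on $[b,\infty)$ as functions of $u=\int_b^x1/a$. Let $\bar u=\frac12\int_{b_*}^{b_*+1}1/a$, so that $u\le2\bar u$ implies $x\le b_*+1$. Let $\rho=m/m(b)$. For large $\Lambda$, we have $\Lambda F-\mu\ge1/(2\eps)$ on $[b,\infty)$. Therefore
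\begin{equation}\label{eq:decay}
\rho(u')/\rho(u)\le e^{-(u'-u)/(2\eps)}\quad(u\le u'),\qquad T^0_{\Lambda F}\le2\eps\quad\text{on }[b,\infty).
\end{equation}
By \eqref{eq:v}, the integral $\int_0^{\bar u}\rho\Delta\,\diff u=\rho(\bar u)v(\bar u)$ is exponentially small. Since $\Delta(u)=H(b)+O(u)$ and $\int_0^{\bar u}\rho\,\diff u$ is of order $\eps$, we get $H(b)=O(\eps)$. As $H(b)\ge\delta(b_*-b)$, also $b_*-b=O(\eps)$.

Integrating \eqref{eq:v} over $[u,2\bar u]$ now gives $v(u)=O(\eps(\eps+u))$ for $u\le\bar u$. With $G(u)=\int_0^un\,\diff u'$, it follows that $\Delta(u)=H(b)-G(u)+O(\eps u(\eps+u))$. Hence
\begin{equation}\label{eq:FOC}
H(b)\int_0^{\bar u}\rho\,\diff u=\int_0^{\bar u}\rho G\,\diff u+O(\eps^4).
\end{equation}

\underline{Step 3: expansions.} Let $\mu_b$, $n_b$, $\alpha_F$ and $\alpha_n$ be the values at $b$ of $\mu$, $n$, $aF'/F$ and $an'/n$. For fixed $s\ge0$,
\[
\rho(\eps s)=e^{-s}\big(1+\eps(\mu_bs-\alpha_Fs^2/2)+o(\eps)\big),\qquad \frac{G(\eps s)}{n_b\eps}=s+\eps\alpha_ns^2/2+o(\eps).
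\]
For $s\le\bar u/\eps$, we also have $|\rho(\eps s)-e^{-s}|\le C\eps(s+s^2)e^{-s/2}$ and $|G(\eps s)/(n_b\eps)-s|\le C\eps s^2$. Dominated convergence yields
\begin{align*}
\int_0^{\bar u}\rho\,\diff u&=\eps+\eps^2(\mu_b-\alpha_F)+o(\eps^2),\\
\int_0^{\bar u}\rho G\,\diff u&=n_b\eps^2\big(1+\eps(2\mu_b-3\alpha_F+\alpha_n)+o(\eps)\big).
\end{align*}
By \eqref{eq:decay}, the first expansion also holds for $T^0_{\Lambda F}(b)$. By \eqref{eq:FOC},
\[
H(b)/n_b=\eps+\eps^2(\mu_b-2\alpha_F+\alpha_n)+o(\eps^2).
\]

Let $u_*=O(\eps)$ correspond to $b_*$, and let $\rho_0=m_0/m_0(b)$. Then $T_*^0(b)=\int_0^{u_*}\rho_0\,\diff u$, while \eqref{eq:H} gives $H(b)=\int_0^{u_*}\rho_0(n-H^2)\,\diff u$. Since $H=O(\eps)$ on this interval, we obtain first $u_*=\eps+O(\eps^2)$, and then
\[
H(b)/n_b=T_*^0(b)+\alpha_n\eps^2/2+o(\eps^2).
\]
Combining these expansions,
\begin{equation}\label{eq:gain}
T^0_{\Lambda F}(b)-T^0_*(b)=\eps^2(\alpha_F-\alpha_n/2)+o(\eps^2)=\Gamma\Lambda^{-2}+o(\Lambda^{-2}).
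\end{equation}

\underline{Step 4: conclusion.} By \eqref{eq:T}, the function $m_0(T^0_{\Lambda F}-T^0_*)$ is constant on $[0,b]$. So \eqref{eq:U} and \eqref{eq:gain} give the stated limit. If $\Gamma<0$, then \eqref{eq:gain} and Theorem~\ref{thm:rate} give $p_{\Lambda F}=0$ for large $\Lambda$.

Let $\Gamma>0$ and fix $p>0$. Since $T^p_{\Lambda F}\le2\eps$ on $[b,\infty)$, we have $\varphi(y)/\varphi(b)\ge1-2p\eps(y-b)$. Restricting \eqref{eq:Tint} to $u\le\bar u$ gives $T^p_{\Lambda F}(b)\ge T^0_{\Lambda F}(b)-O(\eps^3)$. As $T_*^p\le T_*^0$, \eqref{eq:gain} and Theorem~\ref{thm:rate} show that $p_{\Lambda F}\ge p$ for large $\Lambda$. \qed

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

Fix $z>0$ and a convex function $G\in\cC^2[0,\infty)$ with $G(0)=0$ and $G'\ge1$ bounded. Consider the models
\[
a\equiv1,\qquad \mu(x)=q\big(x+G(z)-G(x)\big),\qquad q>0 .
\]
They satisfy Assumption~\ref{ass}, the drift is concave and at most $qG(z)$, and $n=qG'$. Let $F$ be a cap, put $\rho(x)=\exp(-\int_0^xF)$, and suppose that
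\begin{equation}\label{eq:cond}
\int_0^\infty\rho(y)\big(G(y)-G(z)\big)\diff y>0 .
\end{equation}
We claim that, for $0<x<z$ and as $q\downarrow0$,
\begin{equation}\label{eq:limits}
\E_x[\tau_*]\to zx-\frac{x^2}2,\qquad \E_x[\tau_F]\to\int_0^x\frac1{\rho(y)}\Big(\int_y^\infty\rho\Big)\diff y<\infty .
\end{equation}

Indeed, $\psi_0(x)\to x$ locally in $\cC^1$, so $H_0/q\to G(z)-G$. Hence $b_*\to z$ and $\beta_*\to1$, and the first limit follows from \eqref{eq:U}.

For the second limit, we use \eqref{eq:v}. There are constants $C,\theta>0$ such that, for small $q$, we have $|\Delta(y)|\le Cq(1+y)$ and $m(y)/m(x)\le Ce^{-\theta(y-x)}$ for $b\le x\le y$. Thus $v(x)=-m(x)^{-1}\int_x^\infty m\Delta=O(q(1+x))$ for $x\ge b$, while $1<w\le\beta_*$ on $[0,b)$. It follows that $V_F(x)\to x$ and $\Delta/q\to G(z)-G$. Suppose that $b>0$ along a sequence $q\downarrow0$, where we may assume that $b\to b_0\in[0,z]$. Then $v(b)=0$, and dominated convergence gives $\int_{b_0}^\infty\rho\,(G-G(z))=0$. Since $G\le G(z)$ on $[0,b_0]$, this contradicts \eqref{eq:cond}. So $b=0$ for small $q$. Then $m\to\rho$, and \eqref{eq:U} gives the second limit.

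To prove (1), choose $z>x$ so large that the second limit in \eqref{eq:limits} is less than $\eps$ times the first. Let $g$ be a nonnegative convex $\cC^2$ function with bounded derivative that vanishes exactly on $[0,z]$. Then $G(y)=y+Ag(y)$ satisfies \eqref{eq:cond} for large $A$, and it remains to take $q$ small.

To prove (2), take $G(x)=\int_0^xF^{1/\gamma}$, so that $F/n^\gamma$ is constant. Consider first the step function $F$ equal to $1$ on $[0,1/2)$ and to $A=(1-\sqrt e/2)^{-1}>1$ afterwards. Direct integration gives
\[
\int_0^\infty\rho=\frac12,\qquad \int_0^\infty\rho\,\big(G-G(1/2)\big)=\Big(e^{-1/2}-\frac12\Big)\big(A^{1/\gamma-1}-1\big)>0 .
\]
For $z$ slightly larger than $1/2$, both \eqref{eq:cond} and $\int_0^\infty\rho<z$ therefore hold. These strict inequalities survive when the step function is replaced by a smooth cap with values in $[1,A]$ that is close to it in $L^1$. For this cap, the two limits in \eqref{eq:limits} are equivalent to $zx$ and $x\int_0^\infty\rho$ as $x\downarrow0$. Taking $x$ small and then $q$ small proves (2). \qed

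\section{Proof of Proposition~\ref{prop:constant}}\label{app:constant}

We use the index $i=1,2$ for the objects attached to $F_i$. Since $V_1\le V_2$ and $V_i=V_i'(0)\psi_0$ on $[0,b_i]$, we have $V_1'(0)\le V_2'(0)$ and $b_1\le b_2$. By \eqref{eq:U}, it is enough to show that $T_1^0\ge T_2^0$. This is clear at any $x$ such that $m_1/m_2$ is nondecreasing on $[x,\infty)$. That covers all $x\ge b_2$, and all $x$ if $b_1=b_2$. We may thus assume that $b_1<b_2$, and also that $\int_0^\infty m_1/a<\infty$.

As $a\le n(0)/\delta$, we have $\int_0^\infty1/a=\infty$. The Cauchy--Schwarz inequality then gives $\int_0^\infty1/(am_1)=\infty$. Let $\omega_i=w_i/w_i(0)=\exp(-\int_0^\cdot\Theta_i/a)$, which is nonincreasing by Lemma~\ref{lem:Theta}. Since $\int_0^\infty\omega_i\Theta_i/a\le1$,
\begin{equation}\label{eq:liminf}
\liminf_{x\to\infty}m_1\omega_i\Theta_i=0,\qquad i=1,2 .
\end{equation}
By \eqref{eq:H} and \eqref{eq:Theta}, the function $D=m_1\omega_1\omega_2(\Theta_2-\Theta_1)$ satisfies $aD'=m_1\omega_1\omega_2(\ell_2-\ell_1)\Theta_2$. So $D$ is nonincreasing on $[0,b_2]$ and nondecreasing afterwards. We have $\Theta_1(0)\ge H_0(0)=\Theta_2(0)$, and $\liminf_{x\to\infty} D\le0$ by \eqref{eq:liminf}. Hence $D\le0$, and therefore $\omega_1\le\omega_2$.

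The same equations give $a(m_i\omega_i\Theta_i)'=-m_i\omega_in$. Using \eqref{eq:liminf} again,
\[
\int_0^\infty\frac{m_1}{a}\,n\omega_2\ge\int_0^\infty\frac{m_1}{a}\,n\omega_1=\Theta_1(0)\ge\Theta_2(0)\ge\int_0^\infty\frac{m_2}{a}\,n\omega_2 .
\]
There is a point $z>b_2$ such that $m_1\le m_2$ on $[0,z]$ and $m_1\ge m_2$ on $[z,\infty)$. Since $n\omega_2$ is positive and nonincreasing,
\[
n(z)\omega_2(z)\int_0^\infty\frac{m_1-m_2}{a}\ge\int_0^\infty\frac{m_1-m_2}{a}\,n\omega_2\ge0 .
\]
For $x\le z$, we thus have $\int_x^\infty m_1/a\ge\int_x^\infty m_2/a$ and $m_1(x)\le m_2(x)$, so $T_1^0(x)\ge T_2^0(x)$. \qed

\end{document}
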